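# Likelihood tests for marked Hawkes processes without a stability assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests based on the maximum likelihood estimator of a marked Hawkes process are usually justified by assuming that the branching ratio is below one. We study the exponential Hawkes process whose marks $\kappa$ are exponential with rate $\psi$ and act through the factor $e^{\gamma\kappa}$. We prove that the assumption can be dropped when $1/2<\gamma/\psi<3/2$. With all five parameters estimated, the Wald statistics of the kernel and mark parameters are asymptotically standard Gaussian and their likelihood ratio is asymptotically chi-square, uniformly in the baseline, the amplitude and the decay rate. This covers subcritical, critical and supercritical processes, as well as processes that have an infinite branching ratio or explode in finite time. It also gives a test of stability itself with Gaussian critical values. Neither end of the range can be moved outward.

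## 1 Introduction

**State of the art.** In the process of Hawkes (1971), each event temporarily raises the rate of later events. In its marked version, the size of the rise depends on a quantity attached to the event. Seismology provides the main example (Ogata, 1988): magnitudes are exponential with rate $\psi$, and the productivity of an event of magnitude $\kappa$ is proportional to $e^{\gamma\kappa}$.

Bonnet, Dion-Blanc and Sadeler Perrin (2024) assemble likelihood-based tests for such models with an exponential kernel. Their stability condition, Assumption 2.4, asks for a finite mean productivity and a branching ratio below one. Their simulations indicate that the maximum likelihood estimator (MLE) is asymptotically Gaussian in the marked model, and they identify the absence of a proof as a main limitation.

The classical theory relies on ergodicity (Ogata, 1978; Clinet and Yoshida, 2017). Its extension to marks by Clinet (2022) requires an intensity with moments of all orders, which fails here as soon as $\gamma>0$. Earthquake data are far from that setting. Estimates of $\gamma/\psi$ include $0.8$ (Helmstetter, 2003) and about $1$ (Helmstetter et al., 2005). The productivity then has infinite variance and possibly infinite mean. Such processes can be stationary at criticality (Sornette, 2026) and can explode (Sornette and Helmstetter, 2002).

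Less is known about inference outside the ergodic regime. With light tails, critical Hawkes processes have diffusion limits (Jaisson and Rosenbaum, 2015; Horst and Xu, 2024), and estimators for critical branching processes have non-Gaussian limits (Wei and Winnicki, 1990). Herrera-Marín (2026) proves consistency of the baseline estimator in a nearly unstable unmarked model with known kernel shape.

The closest result is that of Barczy et al. (2019), on the growth rate of a stable Cox–Ingersoll–Ross process whose other parameters are known. They prove that the studentized MLE is Gaussian in the subcritical and supercritical cases, and leave the critical case open. The idea that infinite variance can restore Gaussian inference at a unit root is due to Knight (1989), for autoregressions.

**Our contribution.** We show that, for $1/2<\gamma/\psi<3/2$, the usual Wald tests need no stability condition (Theorem 3.1). The rates of convergence change from one regime to another, and the information matrix may remain random in the limit. The user does not need to know which regime holds, since the same statistic and the same critical value apply to all of them. We also show that the range cannot be widened (Theorem 3.3).

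The main difficulty is to prove that the score is Gaussian after normalization by a random matrix whose eigenvalues have different orders. We do so without computing the limit of that matrix. At criticality the process has $N\approx T^{\psi/\gamma}$ events up to time $T$. A barely detectable change of parameter directly adds or removes about $\sqrt N$ events. When $\gamma/\psi>1/2$, this is negligible compared with the $mT$ immigrants that generate the process, so the information hardly moves.

The link between such insensitivity and mixed normality is classical (see Jeganathan, 1995). We make it quantitative by bounding the effect of a single added cluster. In the growing regimes we show instead that the information is determined by the early history and the large marks.

**Organization of the article.** Section 2 defines the model, Section 3 states the results, and Section 4 derives the tests. Section 5 lists what is not covered. The proofs are in the Appendix.

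## 2 Marked exponential Hawkes processes

**Notation.** The events are $(T_k,\kappa_k)_{k\ge1}$, and $N_t$ is their number up to time $t$. The parameter $\theta=(m,a,b,\gamma,\psi)$ ranges over a compact box $\Theta\subset(0,\infty)^3\times\mathbb R\times(0,\infty)$. Its true value is interior to $\Theta$.

**Definition 2.1.** The marked exponential Hawkes process starts empty at time $0$ and has intensity
$$\lambda_\theta(t)=m+X_\theta(t),\qquad X_\theta(t)=\sum_{T_k<t}a\,e^{\gamma\kappa_k}e^{-b(t-T_k)}.$$
Each mark is drawn independently of the past from the exponential law $F$ with rate $\psi$.

**Regimes.** The branching ratio is $a\psi/(b(\psi-\gamma))$ if $\gamma<\psi$, and is infinite otherwise. It is below, equal to or above one exactly when the same holds for the *stability index*
$$\eta=\frac ab+\frac\gamma\psi .$$
Unlike the branching ratio, $\eta$ is smooth on all of $\Theta$. We impose no condition on $\eta$, and assume only the following.

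**Assumption 2.2.** $\ 1/2<\gamma/\psi<3/2$.

**Observations.** The process explodes in finite time if and only if $\gamma>\psi$ (see Appendix A.5). We fix any integers $n_T\to\infty$ and observe the process on $[0,\tau]$. Here $\tau=T$ unless the process explodes before $T$, in which case we keep the first $n_T$ events and $\tau=T_{n_T}$.

## 3 The maximum likelihood estimator and its asymptotic properties

### 3.1 Estimator and standard errors

Let $\hat\theta$ be any global maximizer over $\Theta$ of
$$\ell(\theta)=\sum_{T_k\le\tau}\big(\log\lambda_\theta(T_k)+\log\psi-\psi\kappa_k\big)-\int_0^\tau\lambda_\theta(t)\,dt .$$
Let $\hat I$ be the block diagonal matrix with block $\sum_{T_k\le\tau}(\nabla\log\lambda_{\hat\theta}(T_k))^{\otimes2}$ for $(m,a,b,\gamma)$ and entry $N_\tau/\hat\psi^2$ for $\psi$. For a smooth function $q$ of the parameter, set
$$\hat\sigma_q^2=\nabla q(\hat\theta)^\top\hat I^{-1}\nabla q(\hat\theta),\qquad Z_q=\frac{q(\hat\theta)-q(\theta)}{\hat\sigma_q}.$$

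### 3.2 Consistency and asymptotic normality

**Theorem 3.1.** *Fix $(\gamma,\psi)$ satisfying Assumption 2.2. Let $\mathcal C$ be any compact set of values of $(m,a,b)$ such that $\mathcal C\times\{(\gamma,\psi)\}$ is interior to $\Theta$. As $T\to\infty$, the following hold uniformly on $\mathcal C$.*

1. *For each $q\in\{a,\,b,\,\gamma,\,\psi,\,\gamma-\psi,\,\eta\}$, both $q(\hat\theta)-q(\theta)$ and $\hat\sigma_q$ tend to $0$ in probability, and*
$$Z_q\xrightarrow{\ \mathcal L\ }\mathcal N(0,1).$$
2. *The likelihood ratio statistic satisfies*
$$2\big(\ell(\hat\theta)-\max_{m'}\ell(m',a,b,\gamma,\psi)\big)\xrightarrow{\ \mathcal L\ }\chi^2_4 .$$
3. *On the part of $\mathcal C$ where $\eta\le1$, statement 1 also holds for $q=m$.*

Uniformity means that the limits hold along every sequence of true parameters in $\mathcal C$. In particular, $\eta$ may approach $1$ from either side at any speed. The proof also gives rates.

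**Proposition 3.2.** *Fix $\theta$ satisfying Assumption 2.2 and write $N=N_\tau$. For every $\varepsilon>0$, the estimation errors are $O_P(N^\varepsilon)$ times the entries below. When $\eta=1$, we have $N=T^{\psi/\gamma+o_P(1)}$.*

| Regime | $\hat a,\ \hat\gamma$ | $\hat b$ | $\hat\eta$ | $\hat\psi$ |
|---|---|---|---|---|
| $\eta<1$ | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $\eta=1$ | $N^{-\gamma/(2\psi)}$ | $N^{-\gamma/(2\psi)}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $\eta>1,\ \gamma<\psi$ | $N^{1/2-\gamma/\psi}$ | $N^{1/2-\gamma/\psi}$ | $N^{1/2-\gamma/\psi}$ | $N^{-1/2}$ |
| $\gamma\ge\psi$ | $N^{-1/2}$ | $N^{\gamma/\psi-3/2}$ | $N^{\gamma/\psi-3/2}$ | $N^{-1/2}$ |

### 3.3 Sharpness

**Theorem 3.3.**

1. *If $\gamma/\psi<1/2$ and $\eta=1$, the conclusion of Theorem 3.1 is false. More precisely, if $\hat\theta\to\theta$ and $\hat I^{-1}\to0$ in probability, then*
$$Z_\eta\xrightarrow{\ \mathcal L\ }\sqrt{1-\chi^4}\;\frac{Y_1-bm}{\varsigma\,(\int_0^1Y_u\,du)^{1/2}}+\chi^2\,\mathcal Z,$$
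*and this limit is not $\mathcal N(0,1)$. Here $\chi=\gamma/(\psi-\gamma)$ and $\varsigma^2=b^2/(1-\chi^2)$. The process $Y$ solves $dY=bm\,du+\varsigma\sqrt Y\,dB$ with $Y_0=0$, and $\mathcal Z$ is an independent standard Gaussian variable.*
2. *If $\gamma/\psi>3/2$, no consistent estimator of $b$ exists. If $\eta>1$, no consistent estimator of $m$ exists.*

The first term of the limit is of Dickey–Fuller type. Its weight decreases to zero as $\gamma/\psi$ increases to $1/2$.

## 4 Test procedures

We write $z_{1-p}$ for the standard Gaussian quantile of order $1-p$.

### 4.1 Test on a coefficient

> **Test 1.** $\mathrm H_0$: $q(\theta)=q_0$ vs $\mathrm H_1$: $q(\theta)\ne q_0$, for $q\in\{a,b,\gamma,\psi,\gamma-\psi\}$.
> 1. Compute $\hat\theta$, with no stability constraint.
> 2. Compute $\hat I$ and $\hat\sigma_q$.
> 3. Reject $\mathrm H_0$ if $|q(\hat\theta)-q_0|>z_{1-p/2}\,\hat\sigma_q$.

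Under Assumption 2.2, this test has asymptotic level $p$ and is consistent, whatever the value of $\eta$. Taking $q=\gamma-\psi$ and $q_0=0$ tests whether all magnitude ranges contribute equally to triggering. That null hypothesis forces an infinite branching ratio, so no theory that assumes stability can treat it.

### 4.2 Test of stability

> **Test 2.** $\mathrm H_0$: $\eta\le1$ vs $\mathrm H_1$: $\eta>1$.
> 1. Compute $\hat\eta=\hat a/\hat b+\hat\gamma/\hat\psi$ and $\hat\sigma_\eta$.
> 2. Reject $\mathrm H_0$ if $\hat\eta>1+z_{1-p}\,\hat\sigma_\eta$.

In the setting of Theorem 3.1, the asymptotic level is at most $p$ uniformly over the null, and equals $p$ when $\eta=1$. The power tends to one at every fixed alternative. Likewise, the interval $\hat\eta\pm z_{1-p/2}\hat\sigma_\eta$ has coverage tending to $1-p$ uniformly across the critical value.

## 5 Discussion

For $1/2<\gamma/\psi<3/2$, stability can be tested from the data and need not be assumed. The heavy tails that rule out the usual moment conditions are also what removes the unit-root effect at criticality.

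The results concern one component and an exponential kernel. They do not cover inhibition or the power-law kernel used for earthquake catalogues. The endpoints $\gamma/\psi=1/2$ and $3/2$ are not treated, and we claim no uniformity in $(\gamma,\psi)$. The error exponents in the proof vanish at these endpoints, so the approximation may be slow near them.

## Appendix A. Proof of Theorem 3.1 and Proposition 3.2

We argue along an arbitrary sequence $T\to\infty$, with $(m,a,b)\in\mathcal C$ depending on $T$, and we may extract subsequences. The positive constants $c,C,\delta$ do not depend on $T$ and may change from line to line. Unprimed quantities refer to the true parameter, and primed ones to another parameter $\theta'$. We set $\alpha=\psi/\gamma\in(2/3,2)$ and $\xi(\kappa)=ae^{\gamma\kappa}$, so that $F(\xi>y)=(y/a)^{-\alpha}$ for $y\ge a$.

### A.1 Event time

We construct the process from a Poisson measure $\Pi=\sum_k\delta_{(x_k,\kappa_k)}$ with intensity $dx\,F(d\kappa)$, through the clock $dt=dx/\lambda$ and $T_k=t(x_k)$. Processes are viewed as functions of $x$ or of $t$, as convenient. A tilde denotes a compensated measure. The observation ends at $x=\nu:=\int_0^\tau\lambda\,dt$. In probability, $\nu\to\infty$ and $N_\tau/\nu\to1$.

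We write $U\preceq V$ if, for each $\varepsilon>0$, the inequality $U\le\nu^\varepsilon V$ holds with probability tending to one, simultaneously in all free variables. Other pathwise bounds involving $\nu$ are also meant with probability tending to one.

Let $\Sigma(x)=\sum_{x_k<x}\xi(\kappa_k)$. Since $X\,dt=dx-m\,dt$,
$$X(x)=\Sigma(x)-bx+bm\,t(x).\tag{1}$$
Similarly, $d(X'-X)=dL-b'(X'-X)\,dt$, where
$$L=\Sigma'-\Sigma-(b'-b)\int_0^{\cdot}X\,dt=\Sigma'-\Sigma-(b'-b)(x-mt).$$
With $\Delta=\lambda'-\lambda$, this gives
$$L+b'(m'-m)t=\Delta+b'\int_0^{\cdot}\Delta\,dt-(m'-m),\tag{2}$$
$$X'-X=\mathcal K_{b'}L,\qquad \mathcal K_bL(t):=L(t)-b\int_0^te^{-b(t-s)}L(s)\,ds.\tag{3}$$
Both $\mathcal K_b$ and $\partial_b\mathcal K_b$ are bounded for the supremum norm on $[0,t]$, uniformly in $t$. Identities (2) and (3) have linearized versions, in which differences become directional derivatives and $b'$ becomes $b$.

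Almost surely, for large $x$, there are at most $2x$ atoms in $[0,x]$ and their marks are at most $C\log x$. Events older than a large multiple of $\log\nu$ therefore contribute at most $1$ to the derivatives of $\lambda'$. Hence, on $[0,\nu]$,
$$|\nabla^j\lambda_{\theta'}|\le C(\log\nu)^j\lambda_{\theta'}\qquad(j=1,2,\ \theta'\in\Theta).\tag{4}$$
In particular, $\lambda'/\lambda\to1$ uniformly when $|\theta'-\theta|\le\nu^{-\delta}$.

### A.2 Expansion of the likelihood

**A deviation bound.** Let $n$ be the power of two in $[\nu,2\nu)$. Consider predictable processes $h$, possibly depending on $n$, indexed by a bounded subset of a Euclidean space. Suppose that on $[0,\nu]$ they are $O(\log n)$ and $n^C$-Lipschitz in the index. Then, simultaneously for all of them,
$$\int_0^\nu h\,d\Pi-\int_0^\nu(e^h-1)\,dx\le C\log\nu.\tag{5}$$
Indeed, the exponential of the left side is a supermartingale in its upper limit. Apply the maximal inequality on a grid of polynomial size, with total error probability $1/n$, and sum over powers of two. If $|h|\le1$, applying (5) to $\pm h$ gives
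$$\Big|\int_0^\nu h\,d\tilde\Pi\Big|\le\int_0^\nu h^2dx+C\log\nu.\tag{6}$$

As in van de Geer (1995), take $h=\frac12\log(\lambda'/\lambda)$ in (5). For $\psi'=\psi$ we obtain
$$\ell(\theta')-\ell(\theta)\le C\log\nu-H^2(\theta'),\qquad H^2(\theta')=\int_0^\nu\big(\sqrt{\lambda'/\lambda}-1\big)^2dx.\tag{7}$$
The part of $\ell$ involving $\psi$ separates from the rest, so $H^2(\hat\theta)\le C\log\nu$.

**Four conditions.** In each case below we choose coordinates $\vartheta$ for some or all of the intensity parameters, and set
$$f(x,\kappa)=\big(\nabla_\vartheta\log\lambda(x),\ 1/\psi-\kappa\big),\qquad S=\int_0^\nu f\,d\tilde\Pi,\qquad J=\int_0^\nu\!\!\int ff^\top dF\,dx .$$
We write $J(v)=v^\top Jv$. The matrix $J$ is block diagonal, with entry $\nu/\psi^2$ for $\psi$. We shall verify the following conditions, of which the first three concern the block $\vartheta$.

- **(C1)** If $\theta'\in\Theta$ and $H(\theta')\le\log\nu$, then $J(\vartheta'-\vartheta)\preceq1$.
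- **(C2)** $|v|^2\le\nu^{-\delta}J(v)$ for all $v$.
- **(C3)** If $J(v)\le\nu^{\delta/2}$, then for all $w$,
$$\int_0^\nu\big(w\cdot(\nabla\lambda_{\vartheta+v}-\nabla\lambda_\vartheta)/\lambda\big)^2(dx+d\Pi)\le\nu^{-\delta}J(v)J(w).$$
- **(C4)** In any deterministic linear coordinates, possibly depending on $T$, write $J=R^\top R$ for the Cholesky factorization, with $R$ upper triangular. Then $W:=R^{-\top}S\to\mathcal N(0,\mathrm{Id})$ in law.

**Lemma A.1.** *Assume (C2) and (C3). Uniformly over $J(v)\le\nu^{\delta/20}$, the increment of $\ell$ from $(\vartheta,\psi)$ to $(\vartheta,\psi)+v$ is*
$$v\cdot S-\tfrac12J(v)+o_P(1).$$
*The corresponding block of $\hat I$, evaluated at $(\vartheta,\psi)+v$, equals $(1+o_P(1))J$ as a quadratic form.*

*Proof.* For $\psi$ this is a Taylor expansion of $N_\tau\log\psi-\psi\sum\kappa_k$, so let $v_\psi=0$. Put $\varrho=\lambda_{\vartheta+v}/\lambda-1$. By (4) and (C2), $|\varrho|+|v\cdot f|\le\nu^{-\delta/3}$. The increment of $\ell$ is therefore
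$$\int\varrho\,d\tilde\Pi-\tfrac12\big(1+O(\nu^{-\delta/3})\big)\int\varrho^2d\Pi .$$
Integrating (C3) along the segment from $0$ to $v$ gives $\int(\varrho-v\cdot f)^2(dx+d\Pi)\le\nu^{-9\delta/10}$.

Apply (6) to $n^{\delta/4}(\varrho-v\cdot f)$ and to $n^{\delta/4}(v\cdot f)^2$, both clipped to $[-1,1]$. The clipping is inactive, and $\int h^2dx\le1$ in both cases. Hence $\int\varrho\,d\tilde\Pi=v\cdot S+o_P(1)$ and $\int(v\cdot f)^2d\Pi=J(v)+o_P(1)$. This proves the expansion. The last relation, together with (C3) and the bound on $\varrho$, gives the claim on $\hat I$. ∎

### A.3 Splitting according to survival

Suppose that $\alpha>1$. Let
$$G(z)=\int(1-e^{-z\xi})\,dF,\qquad\Psi(z)=bz-G(z),$$
and let $z_*\in[0,1/b]$ be the largest zero of $\Psi$. Then $z_*=0$ if and only if $\eta\le1$. Since $\Psi''(z)\ge cz^{\alpha-2}$ on bounded sets,
$$-\Psi(z)\ge cz_*^{\alpha-2}z(z_*-z)\quad(0<z<z_*),\qquad\Psi(z_*+z)\ge cz^\alpha\quad(0\le z\le1).\tag{8}$$
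The first bound uses $\Psi(0)=\Psi(z_*)=0$. It implies $\Psi'(z_*)\ge cz_*^{\alpha-1}$, and Taylor's formula then gives the second.

Applying the generator of $X$ to exponentials shows that, started from $X(0)=y$,
$$Ee^{-z_0X(t)}=\exp\Big(-yz_t-m\int_0^tG(z_s)\,ds\Big),\qquad\dot z=-\Psi(z).\tag{9}$$

We use the cluster representation of Hawkes and Oakes (1974). Immigrants arrive at rate $m$, and an event $(t,\kappa)$ has children at rate $\xi(\kappa)e^{-b(\cdot-t)}$. Its cluster is finite with probability $e^{-z_*\xi(\kappa)}$. Let $\mathcal E$ be the event that all immigrants of $[0,T]$ have finite clusters, so that $P(\mathcal E)=e^{-mbz_*T}$.

We may assume that $z_*T$ converges in $[0,\infty]$. It suffices to obtain the same limit laws in the following two cases.

- **Recurrent case:** $\alpha>1$ and $\lim z_*T<\infty$, conditionally on $\mathcal E$.
- **Transient case:** either $\alpha>1$ and $\lim z_*T>0$, conditionally on $\mathcal E^c$; or $\alpha\le1$.

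The conditioning events have probabilities bounded below, so (4)–(7) remain available.

### A.4 The recurrent case

Here $\vartheta=(m,a,b,\gamma)$, and $N$ also denotes the marked counting measure.

**Step 1: size of the process.** Given $\mathcal E$, the process has compensator $\lambda\,dt\,e^{-z_*\xi}F(d\kappa)$. Let $B=T\log T$, and delete the events with $\xi>B$ together with their descendants. What remains has compensator $\lambda\,dt\,\mu(d\kappa)$, where $\mu=e^{-z_*\xi}\mathbf 1_{\xi\le B}F$. Set
$$g=b-\int\xi\,d\mu,\qquad\bar\nu=T/g.$$
For this pruned process, $E\lambda(t)\le mb/g$.

Read $(1-e^{-z_*\xi})/z_*$ as $\xi$ when $z_*=0$. This function dominates $\xi e^{-z_*\xi}$, and its $F$-integral is at most $b$. Since $z_*\le C/T$,
$$g\ge\int_{\xi>B}\frac{1-e^{-z_*\xi}}{z_*}\,dF\ge\max\Big(cTB^{-\alpha},\ B\int_{\xi>B}e^{-z_*\xi}dF\Big).$$
The probability that anything is deleted before $T$ is thus at most $mbT/B\to0$. We work with the pruned process from now on, and $\tilde N$ refers to its compensator. We have $mT\le\nu=O_P(\bar\nu)$ and $\bar\nu\le C(T\log T)^\alpha$, so $T$ may replace $\nu$ in the definition of $\preceq$.

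Let $N^c$ be an independent cluster with root $(t,\kappa)$, and let $\lambda^c$ be its contribution to the intensity. Write $E^c$ for its expectation, with $\kappa$ integrated against $\mu$. Then $E^c\lambda^c(s)\le be^{-g(s-t)}$.

Formula (9) holds for the cluster with $m=0$ and with $\Psi(z)$ replaced by
$$bz-\int(1-e^{-z\xi})\,d\mu\ \ge\ \Psi(z_*+z)\ \ge\ cz^\alpha.$$
Hence $\int_0^\infty z_s\,ds\le Cz_0^{2-\alpha}$ for $z_0\le1$. Taking $z_0=1/y$ gives
$$E^c\int_t^\infty(\lambda^c\wedge y)\,ds\le C\min(y^{\alpha-1},1/g)\qquad(y\ge1).\tag{10}$$
Summing over immigrants, $E(X(t)\wedge y)\le Cy^{\alpha-1}$. Since $\alpha<2$, the variables $X(t)$ are tight, uniformly in $t$ and $T$.

By (1), $X(T)=\int_0^T\xi\,d\tilde N-g\nu+bmT$. Stop the martingale when $\int\lambda\,dt$ reaches $\bar\nu T^{-\varepsilon}$. Its variance is then at most $C\bar\nu T^{-\varepsilon}B^{2-\alpha}=o(T^2)$. On $\{\nu\le\bar\nu T^{-\varepsilon}\}$ we would therefore have $X(T)\sim bmT$, which tightness excludes. Thus $\nu\succeq\bar\nu$.

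**Step 2: conditions (C1)–(C3).** Call $[j,j+1]$ *good* if $X(j)\le K$ and it contains exactly two events: one in $j+[0.2,0.4]$ with mark in $[0,1]$, and one in $j+[0.6,0.8]$ with mark in $[2,3]$. Given the past and $X(j)\le K$, this has probability bounded below. By tightness, the number of good intervals is at least $c_KT$, with limiting probability as close to one as desired for large $K$.

On a good interval with events $(t_1,\kappa_1)$ and $(t_2,\kappa_2)$, the functions
$$1,\quad t-j,\quad\mathbf 1_{t>t_1},\quad\mathbf 1_{t>t_2},\quad\int_j^tX\,ds$$
are linearly independent. By compactness they are so uniformly in $L^1$. Hence (2) gives
$$C\int_j^{j+1}|\Delta|\,dt\ge\sum_{i=1}^2|(\xi'-\xi)(\kappa_i)|+|b'-b|+|m'-m|\ge c\,|\vartheta'-\vartheta|.$$
Since $\lambda$ is bounded there, the interval contributes at least $c|\vartheta'-\vartheta|^2$ to $H^2(\theta')$. The linearized identity is treated in the same way, so
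$$H^2(\theta')\succeq T|\vartheta'-\vartheta|^2,\qquad J(v)\succeq T|v|^2.\tag{11}$$

This gives (C2). By (4), the integral in (C3) is $\preceq\nu|v|^2|w|^2\preceq T^{\alpha-2}J(v)J(w)$, which gives (C3). If $H(\theta')\le\log\nu$, then $v=\vartheta'-\vartheta$ satisfies $|v|\preceq T^{-1/2}$. By (4) again, $J(v)\preceq H^2(\theta')+\nu|v|^4\preceq1$, which is (C1).

**Step 3: an adapted basis.** Put $\xi_1=\xi$ and $\xi_2=\kappa\xi$, and let $b_j=\int\xi_j\,d\mu$. The vectors
$$e_0=(m,a,0,0),\quad e_1=(0,a,b_1,0),\quad e_2=(0,0,b_2,1),\quad e_3=(1,0,0,0)$$
form a uniformly well-conditioned basis. The derivatives $D_j=e_j\cdot\nabla\lambda$ satisfy $D_0=\lambda$, $D_3=1$ and
$$dD_j=-bD_j\,dt+\xi_j\,d\tilde N+mb_j\,dt\qquad(j=1,2).\tag{12}$$
Since $\bar\nu\int\xi_j^2\,d\mu\preceq T^2$, we get $|\int_0^TD_j\,dt|\preceq T$ for $j=1,2,3$.

For $v=\sum v_je_j$, Cauchy–Schwarz gives $|\int_0^T\sum v_jD_j\,dt|\le\sqrt{\nu J(v)}$. With (11), this yields $\nu v_0^2\preceq J(v)$. Fix a small $\varepsilon>0$ and define the deterministic quadratic form
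$$A(v)=T^{-\varepsilon}\big(\bar\nu(v_0^2+v_\psi^2)+T(v_1^2+v_2^2+v_3^2)\big).$$
We have shown that $A=o_P(J)$.

Let $\tilde S=\int_0^Tf\,d\tilde N$ and $V_t=A+\int_0^t\!\int ff^\top\lambda\,d\mu\,ds$. The function $f$ is affine in $\kappa$, and $\int(1+\kappa^2)\,d(F-\mu)\le C/T$. Consequently
$$V_T=(1+o_P(1))J,\qquad|v\cdot(\tilde S-S)|\le C\sqrt{\nu J(v)}/T=o_P(\sqrt{J(v)}).$$
It is therefore enough to prove (C4) for $(\tilde S,V_T)$.

**Step 4: the effect of one cluster.** Let $\sigma$ be the first time at which $\int_0^t\lambda>\bar\nu T^\varepsilon$, or $\lambda>T^4$, or $|D_1|+|D_2|>\lambda\log^2T$. By Step 1 and (4), $P(\sigma<T)\to0$. Regard $V_T$ as a function of the configuration, and let
$$d_{t,\kappa}=\big\|A^{-1/2}\big(V_T(N+N^c)-V_T(N)\big)A^{-1/2}\big\|.$$

**Lemma A.2.** *For large $T$ and $t<\sigma\wedge T$, we have $E[E^cd_{t,\kappa}\mid\mathcal F_t]\le T^{2\varepsilon-1}$.*

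*Proof.* Each component of $\lambda f$ is additive over events, up to a constant term. If $D^c$ is added to $D$ and $\lambda^c$ to $\lambda$, then with $u=D/\lambda$,
$$\Big|\frac{(D+D^c)^2}{\lambda+\lambda^c}-\frac{D^2}\lambda\Big|=\frac{|(D^c)^2+2u\lambda D^c-u^2\lambda\lambda^c|}{\lambda+\lambda^c}\le\frac{(D^c)^2}{\lambda^c}+2(\lambda\wedge\lambda^c)u^2.\tag{13}$$
The right side is a nonnegative quadratic form in the direction of differentiation. We may thus bound the operator norm by a trace and treat each basis direction separately.

For $e_0$ and $\psi$, the integral of (13) has mean at most $C/g=C\bar\nu/T$. For $e_3$ we have $D^c=0$ and $u=1/\lambda$, so the mean is at most $C$ by (10). It remains to bound the mean by a power of $\log T$ for $D=D_j$, $j=1,2$.

Note that $|\xi_j|\le C\xi\log T$ on the support of $\mu$. Let $\Gamma(z)=\sum_y(z\wedge y)y^{1-\alpha}$, where $y$ runs over $1,2,4,\dots$. Then $\Gamma(z)\ge c\min(z,z^{2-\alpha})$, and (10) gives
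$$E^c\int_t^\infty\Gamma(\lambda^c)\,ds\le C\log T.\tag{14}$$

*First term of (13).* Put $u^c=D^c/\lambda^c$. Between events, $\dot\lambda^c=-b\lambda^c$ and $\dot D^c=-bD^c-b_j\lambda^c$. At an event, $(D^c)^2/\lambda^c$ jumps by
$$2u^c\xi_j-(u^c)^2\xi+\frac{(\xi_j-u^c\xi)^2}{\lambda^c+\xi}.$$
Its drift is therefore
$$-(2b-g)\frac{(D^c)^2}{\lambda^c}+\lambda^c\int\frac{(\xi_j-u^c\xi)^2}{\lambda^c+\xi}\,d\mu\ \le\ -\frac b2\frac{(D^c)^2}{\lambda^c}+C\Gamma(\lambda^c)\log^2T .$$
Here we used $(\xi_j-u^c\xi)^2\le3\xi_j^2+\frac32(u^c\xi)^2$ and $\int\xi\,d\mu=b-g$. The initial value $\xi_j^2/\xi$ has bounded mean. Localization and (14) give $E^c\int(D^c)^2/\lambda^c\,ds\le C\log^3T$.

*Second term of (13).* By (12), for $s>t$,
$$D(s)=e^{-b(s-t)}D(t)+M(s)+O(1),\qquad M(s)=\int_t^se^{-b(s-s')}\xi_j\,\tilde N(ds',d\kappa).$$
We have $\lambda(s)\ge\max(m,\lambda(t)e^{-b(s-t)})$ and $E^c\lambda^c\le b$. The first summand thus contributes at most $Cu(t)^2\log(2+\lambda(t))\le C\log^5T$. The bounded summand is handled as for $e_3$.

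For $M$, fix $y\ge1$ and put $y_{s'}=ye^{b(s-s')}$. On $\{\lambda(s)\le y\}$, we have $\lambda(s')\le y_{s'}$ for all $s'<s$, and every event at such a time has $\xi\le y_{s'}$. On this event, $M(s)$ equals the martingale integral restricted to $\{\lambda(s')\le y_{s'},\ \xi\le y_{s'}\}$, minus the compensator of the marks with $\xi>y_{s'}$. The restricted integral has conditional variance at most
$$C\log^2T\int_t^se^{-2b(s-s')}y_{s'}^{3-\alpha}\,ds'\le Cy^{3-\alpha}\log^2T .$$
The compensator is at most $C\log T\int_t^s e^{-b(s-s')}y_{s'}^{2-\alpha}ds'\le Cy^{2-\alpha}\log T$. Both integrals are bounded in this way because $\alpha>1$. Hence
$$E[M(s)^2\mathbf 1_{\lambda(s)\le y}\mid\mathcal F_t]\le Cy^{3-\alpha}\log^2T.$$
Summing over dyadic ranges of $\lambda(s)$ gives, for every $z\ge0$,
$$E\big[(\lambda(s)\wedge z)M(s)^2/\lambda(s)^2\mid\mathcal F_t\big]\le C\Gamma(z)\log^2T.$$
The cluster is independent of $N$, so we may take $z=\lambda^c(s)$ and apply (14). ∎

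**Step 5: condition (C4).** By the branching property, the future after an event at $(t,\kappa)$ is the future without that event plus an independent cluster. The compensation formula then gives, for a nonnegative functional $\mathcal U$ and a bounded predictable $h$,
$$E\Big[\mathcal U(N)\int h\,d\tilde N\Big]=E\int h(t,\kappa)\big(\mathcal U(N+N^c)-\mathcal U(N)\big)\lambda\,dt\,\mu(d\kappa),\tag{15}$$
whenever the terms are integrable. This is the Hawkes integration by parts formula (cf. Hillairet et al., 2022).

Let $\varphi$ be a smooth probability density supported in $\{|z|\le K\}$. For $V=R^\top R$, define the density $p_V(v)=\varphi(Rv)\det R$. If $\bar V=\bar R^\top\bar R$, then $\bar RR^{-1}$ is the Cholesky factor of $R^{-\top}\bar VR^{-1}$. A change of variables shows that, for $V\ge A$,
$$\int|p_{\bar V}-p_V|\,dv\le C\|A^{-1/2}(\bar V-V)A^{-1/2}\|.\tag{16}$$

For deterministic $v$, consider
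$$\mathcal M_t(v)=\exp\Big(i\int_0^tv\cdot f\,dN-\int_0^t\!\!\int(e^{iv\cdot f}-1)\lambda\,d\mu\,ds\Big),$$
stopped at $\sigma\wedge\inf\{t:V_t(v)>K^2\}$. It is bounded by $e^{K^2/2}$. Before it stops, it satisfies
$$d\mathcal M=\mathcal M_-(e^{iv\cdot f}-1)\,d\tilde N,\qquad|v\cdot f|\le K|V_t^{-1/2}f|\le Ck_t\log T,$$
where $k_t^2=\int|V_t^{-1/2}f|^2d\mu$. The last bound holds because $f$ is affine in $\kappa\le C\log T$. As in Lai and Wei (1982),
$$\int_0^{\sigma\wedge T}k_t^2\lambda\,dt=\log\det V_{\sigma\wedge T}-\log\det A\le C\log T.$$

Apply (15) with $\mathcal U=p_{V_T}(v)$ and integrate over $v$. All terms are integrable, since $p_V$ has mass one and $E\nu<\infty$. By (16), Lemma A.2 and Cauchy–Schwarz,
$$\Big|E\int p_{V_T}(v)\big(\mathcal M_T(v)-1\big)dv\Big|\le CT^{2\varepsilon-1}\log T\;E\int_0^{\sigma\wedge T}k_t\lambda\,dt\le CT^{\alpha/2-1+3\varepsilon}.$$
This tends to zero for small $\varepsilon$, because $\alpha<2$.

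On $\{\sigma\ge T\}$ and on the support of $p_{V_T}$, no stopping occurs and $\sup|v\cdot f|\to0$. There,
$$\mathcal M_T(v)=\exp\big(iv\cdot\tilde S+\tfrac12V_T(v)+o_P(1)\big).$$
Write $V_T=R^\top R$ and $W=R^{-\top}\tilde S$, and substitute $z=Rv$. We obtain
$$\int\varphi(z)\,e^{|z|^2/2}\,Ee^{iz\cdot W}\,dz\longrightarrow1$$
for every such $\varphi$. So the characteristic function of $W$ converges to $e^{-|z|^2/2}$ in the sense of distributions. This implies vague convergence of the law of $W$ to $\mathcal N(0,\mathrm{Id})$, hence weak convergence. Condition (C4) follows.

### A.5 The transient case

Put $\beta=\max(1,1/\alpha)$ and $\omega=|1/\alpha-1|$. Assumption 2.2 says exactly that $\omega<1/2$. Let $\Pi^\circ=\tilde\Pi$ if $\alpha>1$, and $\Pi^\circ=\Pi$ otherwise. By the Marcinkiewicz–Zygmund law, for each $j\ge0$,
$$\Big|\int_0^x\kappa^je^{\gamma\kappa}\,d\Pi^\circ\Big|\le x^{1/\alpha+o(1)}\quad\text{a.s. as }x\to\infty.\tag{17}$$
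We use the coordinates $\vartheta=(a,\gamma,r)$, where
$$r'=\mathbf 1_{\alpha>1}\int\xi'\,dF-b'$$
and $F$ is the true law of the marks. The baseline $m$ is treated in A.6. In these coordinates,
$$L(x)=\int_0^x(\xi'-\xi)\,d\Pi^\circ+(r'-r)x+(b'-b)m\,t(x).\tag{18}$$

**Step 1: growth.** We show that, for each fixed $K$ and all $x\le\nu^K$,
$$(1+x)^\beta\preceq\lambda(x)\preceq(1+x)^\beta,\qquad\text{and hence}\qquad t(x)\preceq1.\tag{19}$$
We also construct a stopping time $x_0$ with $\nu^\delta\le x_0\le\nu^{1-\delta}$.

*Case $\alpha\le1$.* Here $\Sigma(x)/x\to\infty$ a.s., so $\lambda\sim\Sigma$ by (1). Moreover $\Sigma(x)=x^{1/\alpha+o(1)}$ a.s., the lower bound coming from the largest term. This gives (19). If $\alpha<1$, then $t(\infty)<\infty$, with a bound uniform on $\mathcal C$. We may then assume that $\tau=T_{n_T}$, and we take $x_0=\sqrt{n_T}$.

If $\alpha=1$, truncate the jumps at $\sqrt x$ and use Chebyshev's inequality along powers of two. This shows that $\Sigma(x)\ge cx\log x$ eventually. Truncating at $x\log x$ shows that $P(\Sigma(x)>Cx\log x)\le C/\log x$. The set of $x\ge3$ where this upper bound fails thus has finite measure for $dx/(x\log x)$, almost surely. So, for fixed $K>1$, as $x\to\infty$,
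$$c\log K-o(1)\le t(x^K)-t(x)\le C\log K.$$
There is no explosion, and $x_0=t^{-1}(T-1)$ is suitable.

*Case $\alpha>1$.* There is no explosion, since $\lambda\le m+\Sigma=O(1+x)$. We have $z_*\ge c/T$, and (8) gives $r=-\Psi'(0)\ge cT^{1-\alpha}$.

Fix $0<c_1<c_2<2-\alpha$, and take $z_0=\exp(-T^{c_2})$ in (9). By (8) and comparison with the logistic equation, $z_s\ge(1-1/T)z_*$ after a time $O(T^{\alpha-1+c_2})=o(T)$. Since $G(z)\ge bz$ on $[0,z_*]$,
$$Ee^{-z_0X(T)}\le P(\mathcal E)+o(1).$$
If $P(\mathcal E)$ does not tend to zero, then $X(T)$ is tight on $\mathcal E$ by A.4, so $\mathcal E$ already accounts for the right side. Hence $z_0X(T)\to\infty$ on $\mathcal E^c$, and $\nu\ge\exp(T^{c_2})$ there.

Put $x_*=\exp(T^{c_1})$. On $\mathcal E^c$, the quantities $x_*$, $T$ and $1/r$ are all $\preceq1$. By (1) and (17), $\lambda(x)\ge(1-o(1))rx$ for $x\ge x_*$. On $\{t(x_*)\le T\}$ this gives $t(x)\le T+2r^{-1}\log x$, and then (1) gives $\lambda(x)\sim rx$ uniformly for $x\ge x_*$. This proves (19).

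Define
$$x_0=\inf\{x\ge x_*:\log x\ge r(T-t(x))\}.$$
On $\mathcal E^c$ we have $x_0>x_*$ and $\nu=x_0^{2+o(1)}$. On $\mathcal E$ we have $\nu\le T^2$, so $x_0=x_*$. These statements hold outside events of vanishing probability. We may therefore condition on $\{x_0>x_*\}$ in place of $\mathcal E^c$, and this event is known at time $x_0$.

**Step 2: upper bounds.** Define
$$\|v\|=\nu^{1/2-\beta}\big(\nu^{1/\alpha}(|v_a|+|v_\gamma|)+\nu|v_r|\big)+\nu^{1/2}|v_\psi|,\qquad\pi(x)=\nu^{\omega-1/2}(1+x)^{-\omega}.$$
Call a coordinate *slow* if it is $a$ or $\gamma$ when $\alpha>1$, or $r$ when $\alpha\le1$. Slow coordinates have weight $\nu^{1/2-\omega}$ in $\|\cdot\|$, and the others have weight $\nu^{1/2}$. Thus $|v|\le\nu^{\omega-1/2}\|v\|$. Since $\omega<1/2$, we also have $\int_0^{2\nu}\pi^2(dx+d\Pi)\preceq1$.

If $|\gamma'-\gamma|\le\nu^{-\delta}$, then $|\int_0^x\kappa^je^{\gamma'\kappa}d\Pi^\circ|\preceq(1+x)^{1/\alpha}$ for $x\le2\nu$. To see this, expand in $\gamma'$ to a high fixed order, apply (17) to each term, and bound the remaining derivative by a power of $\nu$. Now (3), (18) and (19) give, for $x\le2\nu$,
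$$|v\cdot f(x,\kappa)|\preceq(1+\kappa)\|v\|\pi(x),\qquad\text{so that}\qquad J(v)\preceq\|v\|^2.\tag{20}$$

At $\vartheta'=\vartheta+v$, formula (3) gives
$$w\cdot\nabla\lambda'=\mathcal K_{b'}(w\cdot\nabla L)+(w\cdot\nabla b')\,\partial_b\mathcal K_{b'}L.$$
The term $(r'-r)x$ of (18) is linear in $\vartheta'$. For $|v|\le\nu^{-\delta}$, the same bounds therefore give
$$|w\cdot(\nabla\lambda_{\vartheta+v}-\nabla\lambda_\vartheta)|/\lambda\preceq(|v|\,\|w\|+|w|\,\|v\|)\pi\le2\nu^{\omega-1/2}\|v\|\|w\|\pi.\tag{21}$$

**Step 3: lower bounds.**

**Lemma A.3.** *Let $\varepsilon>0$, and let $\zeta=(\zeta_0,\zeta_1)$ range over a bounded set. Let $\phi_\zeta(\kappa)$ be either $e^{\gamma\kappa}(e^{\zeta_0+\zeta_1\kappa}-1)$ or $e^{\gamma\kappa}(\zeta_0+\zeta_1\kappa)$. Almost surely, for all large powers of two $n$ and all $\zeta$, the distance in $L^1[n,2n]$ from $x\mapsto\int_0^x\phi_\zeta\,d\Pi$ to the affine functions is at least $n^{1+1/\alpha-\varepsilon}|\zeta|-1$.*

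*Proof.* Split $[n,2n]$ into blocks of length $l=n^{1-\varepsilon/3}$, and let $\kappa_0=\psi^{-1}\log l$. On a subinterval of $[\kappa_0,\kappa_0+1]$ of length $1/4$, we have $|\phi_\zeta|\ge cl^{1/\alpha}|\zeta|/\log l$.

In one block, condition on the atoms whose marks lie outside $[\kappa_0,\kappa_0+1]$. With probability at least $c$ there is no further atom. With probability at least $c$ there is exactly one, located in the middle third and with mark in the subinterval above. The paths in these two situations differ by a step function, whose distance to the affine functions is at least $cl^{1+1/\alpha}|\zeta|/\log l$. By the triangle inequality, the distance on the block is at least half of this with probability at least $c$.

The blocks are independent, so they all fail with probability at most $\exp(-cn^{\varepsilon/3})$. Conclude by a union bound over a polynomial grid of values of $\zeta$ and the Borel–Cantelli lemma. The term $-1$ absorbs the grid error. ∎

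Choose a power of two $n$ with $I=[n,2n]\subset[\nu/4,\nu]$, and suppose that $H=H(\theta')\le\log\nu$. Then $\int_0^\nu|\Delta/\lambda|\,dx\le2H\sqrt\nu+H^2$. By (2) and (19),
$$\inf_{y\in\mathbb R}\frac1n\int_I|L-y|\,dx\preceq1+\frac1n\int_I|\Delta|\,dx\preceq\nu^{\beta-1/2}.$$
Up to a term $\preceq1$, the function $L$ differs from $\Sigma'-\Sigma$ by an affine function. Lemma A.3 therefore gives
$$\nu^{1/\alpha}(|a'-a|+|\gamma'-\gamma|)\preceq\nu^{\beta-1/2}.$$
In particular $|\gamma'-\gamma|\le\nu^{-\delta}$, so the integral in (18) is $\preceq\nu^{\beta-1/2}$ by Step 2. It follows that $\nu|r'-r|\preceq\nu^{\beta-1/2}$. Altogether, $\|\vartheta'-\vartheta\|\preceq1$.

For the linearized identity, use $\int_0^\nu|v\cdot\nabla\log\lambda|\,dx\le\sqrt{\nu J(v)}$. The same argument gives $\|v\|\preceq\sqrt{J(v)}+|v|$, and the last term is negligible. Hence
$$\|v\|^2\preceq J(v)\preceq\|v\|^2.\tag{22}$$
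Together with (21), this proves (C1)–(C3).

**Step 4: condition (C4).** Choose $\varepsilon>0$ with $h:=1/2+\gamma\varepsilon<\min(1,1/\alpha)$. Call an atom *small* if $x_k>x_0$ and $\kappa_k\le\varepsilon\log x_0$. Let $\Pi^\dagger$ be obtained from $\Pi$ by resampling the small atoms independently. By the strong Markov property, $\Pi^\dagger$ has the same law as $\Pi$ and the same $x_0$. Daggers denote quantities built from $\Pi^\dagger$.

For $j=0,1$, the difference $\int_0^x\kappa^je^{\gamma\kappa}\,d(\Pi-\Pi^\dagger)$ vanishes for $x\le x_0$. For $x_0<x\le\nu^K$ it is $\preceq x^h$, by Doob's inequality on dyadic ranges. Since $x_0\ge\nu^\delta$, (1) and (19) give
$$|\lambda^\dagger/\lambda-1|\preceq\nu^{-\delta},\qquad|t^\dagger-t|\preceq\nu^{-\delta}.$$
We deduce that $|\nu^\dagger-\nu|\preceq\nu^{1-\delta}$. If $\alpha\ge1$, this follows from $t(\nu)=t^\dagger(\nu^\dagger)=T$ and $dt^\dagger/dx\succeq1/\nu$ on $[0,2\nu]$. If $\alpha<1$, both $\nu$ and $\nu^\dagger$ equal $n_T+O_P(\sqrt{n_T})$.

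Inserting these bounds in the linearized forms of (3) and (18) gives $|v\cdot(f-f^\dagger)|\preceq\nu^{-\delta}\|v\|\pi$. By (20) and (22),
$$J^\dagger=(1+o_P(1))J.\tag{23}$$

Write $S=S^{\rm small}+S^{\rm rest}$, splitting the domain of integration according to the definition of small atoms. By (20), the bracket of $v\cdot S^{\rm rest}$ is
$$\preceq\big((x_0/\nu)^{1-2\omega}+x_0^{-\psi\varepsilon}\big)\|v\|^2\preceq\nu^{-\delta}\|v\|^2.$$
Each coordinate $M$ of $S^{\rm rest}$ satisfies $|M|\preceq1+\langle M\rangle^{1/2}$, by Doob's inequality on dyadic ranges of its bracket. With (22), this gives $R^{-\top}S^{\rm rest}\to0$.

Now enlarge the filtration by revealing $\Pi^\dagger$ at time zero. This reveals $x_0$, the atoms of $\Pi$ that are not small, and the Cholesky factor $R^\dagger$ of $J^\dagger$. The small atoms of $\Pi$ are still Poisson. So $(R^\dagger)^{-\top}S^{\rm small}$ is a martingale evaluated at the stopping time $\nu$. Its bracket tends to the identity by (23). Its integrand tends to zero uniformly by (20) and (22). By the martingale central limit theorem, it converges in law to $\mathcal N(0,\mathrm{Id})$. Finally, $R^\dagger R^{-1}\to\mathrm{Id}$ by (23), which proves (C4).

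### A.6 Conclusion

In the transient case we must still account for the unknown baseline. By (19), $\sum_{x_k\le\nu}1/\lambda(x_k)\preceq1$. On the neighbourhood of Lemma A.1, changing $m$ to any $m'$ changes $\nabla_\vartheta\log\lambda(x_k)$ by at most $C\log\nu/\lambda(x_k)$. It does not change the gradient of the compensator. By (C2), both conclusions of Lemma A.1 therefore hold uniformly in $m'$.

The entries of $\hat I$ linking $m$ to $\vartheta$ are $\preceq1$ for the same reason, while $\hat I_{mm}\ge\hat m^{-2}$ because of the first event. So eliminating $m$ when inverting $\hat I$ changes the remaining block by $o_P(J)$.

In both cases, let $\hat v$ be the estimation error in the coordinates $(\vartheta,\psi)$. By (7), (C1) and the formula $\hat\psi=N_\tau/\sum\kappa_k$, we have $J(\hat v)\preceq1$. By (C4), $J^{-1}S$ also lies in the neighbourhood of Lemma A.1. Comparing the values of $\ell$ at these two points gives
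$$R\hat v=W+o_P(1).$$

**Likelihood ratio.** In the transient case, the statistic is $|W|^2+o_P(1)$, and $W$ has dimension four. In the recurrent case, the constrained maximizer is also localized by (7) and (C1). Taking $m$ as first coordinate, the statistic is $W_2^2+\dots+W_5^2+o_P(1)$. This proves statement 2.

**Wald statistics.** Choose linear coordinates whose last one is $\nabla q\cdot v$. The last component of $R\hat v$ is then
$$\nabla q\cdot\hat v/\sigma_q,\qquad\sigma_q^2=\nabla q^\top J^{-1}\nabla q,$$
and it converges to $\mathcal N(0,1)$. Two errors remain: the Taylor remainder of $q$, and the effect on $\sigma_q$ of evaluating $\nabla q$ at the estimator.

In the recurrent case, both are $\preceq T^{-1}$ by (11), whereas $\sigma_q\succeq T^{-\alpha/2}$ by (4). This covers every $q$ in the theorem, including $m$.

In the transient case, both errors vanish for $q\in\{a,\gamma,\psi,\gamma-\psi\}$, which are linear in our coordinates. For $q\in\{b,\eta\}$ they are $\preceq\nu^{2\omega-1}$. These two functions have a derivative of size $\succeq1$ along a slow coordinate:

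- if $\alpha>1$, then $\partial_ab=\psi/(\psi-\gamma)$ and $\partial_a\eta=-r/b^2$;
- if $\alpha\le1$, then $\partial_rb=-1$ and $\partial_r\eta=a/b^2$.

So $\sigma_q\succeq\nu^{\omega-1/2}$ by (22), and the errors are negligible.

Consistency and $\hat\sigma_q\to0$ follow from (C2). When $\eta\le1$, only the recurrent case occurs. This proves statements 1 and 3.

**Rates.** The table follows from (11), (22) and $N_\tau/\nu\to1$, except for the entry for $\hat\eta$ when $\eta=1$. In that case $g$ is of order $B^{1-\alpha}$, so $\nu=T^{\alpha+o_P(1)}$. The derivatives of $\eta$ along $e_1$ and $e_2$ are proportional to $\int\xi_j\,d(F-\mu)\preceq T^{1-\alpha}$, and its derivative along $e_3$ is zero. Step 3 of A.4 then gives $|\hat\eta-1|\preceq T^{-\alpha/2}$. ∎

## Appendix B. Proof of Theorem 3.3

**Statement 1.** Here $\int\xi\,dF=b$ and $\int\xi^2dF=\varsigma^2<\infty$. By (1), $X(t)=bmt+\int_0^t\xi\,d\tilde N$. Let
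$$U(t)=\int_0^t\big(1+\chi(\psi\kappa-1)\big)\,d\tilde N.$$
In $L^2(F)$, this integrand has squared norm $1+\chi^2$, and its inner product with $\xi$ is $b(1+\chi^2)$. The cosine of their angle is therefore $\sqrt{1-\chi^4}$.

After rescaling time and space by $T$, the jumps are negligible and the drift and brackets converge to those of a square-root diffusion. The diffusion approximation theorem (Ethier and Kurtz, 1986, Theorem 7.4.1) shows that $(X(T\cdot)/T,\ \nu/T^2,\ U(T)/T)$ converges in law to
$$\Big(Y,\ \int_0^1Y\,du,\ \sqrt{1+\chi^2}\int_0^1\sqrt Y\,\big(\sqrt{1-\chi^4}\,dB+\chi^2\,dB^\perp\big)\Big),$$
where $B^\perp$ is a Brownian motion independent of $B$. Thus $U(T)/\sqrt{(1+\chi^2)\nu}$ has the limit stated in the theorem. We now show that $Z_\eta$ differs from it by $o_P(1)$.

For $\theta'$ near $\theta$, put $k(\theta')=\int\xi'dF/b'-1$. Then
$$L=\int(\xi'-\xi)\,d\tilde\Pi+k(\theta')b'x+(b'-b)mt,\qquad\int_0^T(X'-X)\,dt=\frac{(L-\mathcal K_{b'}L)(T)}{b'}.$$
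By Doob's inequality, the martingale in $L$ and its parameter derivatives are $O_P(T)$ on $[0,\nu]$. This holds uniformly near $\theta$, as one sees by integrating one further derivative in $\gamma'$. Also $\sup_{t\le T}\lambda=O_P(T)$. Hence
$$\int_0^T\lambda_{\theta'}\,dt=(1+k(\theta'))\nu+Q(\theta'),\qquad Q(\theta)=0,\quad\sup|\nabla Q|=O_P(T).\tag{24}$$

A consistent MLE is interior, so it solves the likelihood equations. The direction $\hat e=(\hat m,\hat a,0,0)$ satisfies $\hat e\cdot\nabla\lambda_{\hat\theta}=\lambda_{\hat\theta}$. The equations therefore give
$$N_T=\int_0^T\lambda_{\hat\theta}\,dt,\qquad\hat I\hat e=\int_0^T\nabla\lambda_{\hat\theta}\,dt,\qquad\hat e^\top\hat I\hat e=N_T.$$
By (24), $k(\hat\theta)=(N_T-\nu)/\nu+o_P(1/T)$ and $\nu\nabla k(\hat\theta)=\hat I\hat e+O_P(T)$. Since $\hat I^{-1}\to0$, it follows that $\hat\sigma_k^2=(1+o_P(1))/\nu$.

Finally,
$$\eta(\theta')-1=(1-\gamma'/\psi)\,k(\theta')+\gamma'(1/\psi'-1/\psi),$$
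and $1/\hat\psi$ is the mean of the marks. Therefore
$$\hat\eta-1=\Big(1-\frac\gamma\psi\Big)\frac{U(T)}\nu+o_P(1/T),\qquad\hat\sigma_\eta^2=\Big(1-\frac\gamma\psi\Big)^2\,\frac{1+\chi^2+o_P(1)}\nu .$$
This proves the convergence of $Z_\eta$.

If the limit were $\mathcal N(0,1)$, dividing characteristic functions would show that $(Y_1-bm)/(\varsigma(\int_0^1Y\,du)^{1/2})$ is $\mathcal N(0,1)$. But $Y_1$ has a Gamma law with mean $bm$, and the median of a Gamma law is strictly below its mean. So this variable is negative with probability greater than $1/2$, a contradiction.

**Statement 2.** Suppose that $\gamma/\psi>3/2$, and change only $b$. By (3), $|\Delta(x)|\le Cx$, whereas $\lambda(x)=x^{\gamma/\psi+o(1)}$ almost surely. Suppose instead that $\eta>1$, and change only $m$. Then $\Delta$ is constant, and $\liminf\lambda(x)/x>0$ almost surely by (1).

In both situations $\Delta/\lambda\to0$ and $\int_0^\infty(\Delta/\lambda)^2dx<\infty$. The log-likelihood ratio of the first $n$ events thus converges $P_\theta$-almost surely to a finite limit. Hence $P_\theta$ is absolutely continuous with respect to $P_{\theta'}$ on the $\sigma$-field generated by all the events. No sequence of estimators of the changed coordinate can then be consistent at both $\theta$ and $\theta'$. ∎
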